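# Valid Substitutes for Logic Cuts in Problems with Fixed Charges

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a search that uses the logic cuts of Hooker, Yan, Grossmann and Raman, which discard feasible points, can be replaced by a comparably short sequence of valid cuts. For processing networks with fixed charges, and searches that branch on single variables, we show that it can. If logic cuts are applied symbolically, a branch-and-bound tree with $L$ leaves can be replaced by at most $L-1$ valid lift-and-project cuts and no branching. Valid split cuts used in the tree carry over at polynomial cost. If clausal logic cuts are imposed as inequalities, with no other cuts, polynomially many valid disjunctive cuts with few terms suffice. So do lift-and-project cuts, once an objective cutoff is added. Three exponential lower bounds mark the limits. In the inequality case, split cuts do not suffice without the cutoff. The substitutes must involve the flow variables. And no such replacement by split cuts exists for general mixed 0-1 programs.

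## 1 Introduction

A fixed charge for building each unit turns the design of a plant into a mixed integer linear program (MILP). Such models are usually strengthened with valid cuts, which remove fractional points and keep every feasible one. Disjunctive cuts [3], split cuts [7] and lift-and-project cuts [4] are of this kind.

Hooker, Yan, Grossmann and Raman [12] proposed a different device. Their *logic cuts* exclude designs that are feasible but pointless, such as those containing a unit that nothing can feed. They used these cuts both symbolically and as rows of the model, and distinguished them from traditional cuts by their ability to remove feasible points. Nonvalid cuts of this general kind remain in use [13].

No valid method can derive such a cut. The purpose of a search, however, is only to prove a bound on the objective. This paper asks whether the bound can always be proved about as quickly without discarding any feasible point.

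The closest earlier result is due to Dash [9] and was extended by Basu, Conforti, Di Summa and Jiang [5]. For 0-1 programs, a tree that branches on single variables can be converted into a lift-and-project proof of the same size. The conversion needs each leaf to bound all the feasible points at that leaf, which a leaf closed by a logic cut does not do. For general dominance rules the evidence points the other way: Kołodziejczyk and Thapen [14] show that they simulate a proof system thought to be stronger than extended resolution. We know of no earlier elimination theorem for logic cuts.

We show that for fixed charges Dash's conclusion survives. When logic cuts are used symbolically, one valid cut per branching is still enough. This covers every logic cut for a processing network, whatever its form. We also convert trees that use clausal logic cuts as inequalities, provided these are not combined with other cuts at the same leaf.

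The idea is to treat the two branches unequally. It is observed in [12] that "an installed unit carries flow" cannot be written as an MILP constraint. But once the branch that omits a unit has been closed, we know that any better solution in the other branch really sends flow through the unit. This knowledge can be written as a valid inequality *in the flow variables*, and it does the work of the logic cuts. Reusing closed branches in this way resembles Krajíček's conversion of tree-like proofs into sequences of simpler formulas [15].

Section 2 gives a small illustration, and Section 3 defines the searches and proofs to be compared. Section 4 determines the strength of the clausal logic cuts, and Section 5 proves the conversion theorem. Section 6 shows that it cannot be improved in three natural ways. The last section lists some remaining questions.

## 2 Illustration of a Valid Substitute

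Consider $n\ge2$ pairs of source units $a_j,b_j$, each with fixed charge 1. Each source yields equal amounts of a product and a by-product. A final unit 0 needs the product of every pair. It also needs an additive, which reactor $g_j$ can make from the by-products of both $a_j$ and $b_j$. Writing $Z$ for flows and $y$ for installation decisions, we have

$$
\begin{aligned}
\max\quad & f=(n+1)Z_0-\textstyle\sum_j (y_{a_j}+y_{b_j})\\
\text{s.t.}\quad & Z_{a_j}+Z_{b_j}=Z_0,\quad Z_{g_j}\le Z_{a_j},\quad Z_{g_j}\le Z_{b_j}\quad\text{for all } j,\\
& \textstyle\sum_j Z_{g_j}=Z_0,\qquad 0\le Z\le y,\qquad y \text{ binary}.
\end{aligned}\tag{1}
$$

Here and in Section 6, surplus material goes to uncharged sinks of ample capacity, which we omit from the notation. The network is modeled on a formulation of Dadush and Tiwari [8].

The linear relaxation has value 1 and the optimum is 0. Logic cuts prove this quickly. Branch on $y_{g_1}$, then in the 0-branch on $y_{g_2}$, and so on. When $y_{g_j}=1$, the logic cuts $y_{g_j}\Rightarrow y_{a_j}$ and $y_{g_j}\Rightarrow y_{b_j}$ install both sources, so that $f\le 2Z_0-2\le0$. When every $y_{g_j}$ is zero, $Z_0=0$.

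The valid substitutes are the inequalities

$$f\le Z_{g_1}+\dots+Z_{g_j}.\tag{2}$$

For $j=n$, (2) holds in the relaxation. Given (2), consider three cases. If $y_{a_j}=0$ or $y_{b_j}=0$, the last term vanishes. If both equal 1, then $f\le0$. Either way the last term can be dropped. After $n$ steps we have $f\le0$, and no feasible point has been lost. We will see that the flow variables in (2) are indispensable.

## 3 Definition of a Search Tree and a Valid Proof

We study problems of the form

$$
\begin{aligned}
\max\quad & f=cx-dy\\
\text{s.t.}\quad & Ax+By\le a,\\
& 0\le Z_i\le y_i,\quad y_i\in\{0,1\},\quad i=1,\dots,p.
\end{aligned}\tag{3}
$$

The flows $Z_i$ are among the components of $x$ and are scaled to have capacity 1. The data are rational, $B\ge0$, $d\ge0$, and the rows include finite bounds on $x$. The processing networks of [12] have $B=0$. Allowing $B\ge0$ admits side conditions such as $y_1+y_2\le1$.

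Let $P$ be the linear relaxation, with $0\le y\le1$. Lowering any $y_i$ to a value no smaller than $Z_i$ keeps a point in $P$ and does not decrease $f$. We write $y(C)=\sum_{j\in C}y_j$, and similarly $Z(C)$.

Following [12], a restriction on $y$ is a *logic cut* if, for every $x$ and every $d\ge0$, it leaves the best attainable value of $f$ unchanged. We call the rule

$$y_i\Rightarrow\bigvee_{j\in C}y_j\tag{4}$$

a *flow clause*, written $(i,C)$, if every point of $P$ with $Z(C)=0$ has $Z_i=0$. Its inequality form is

$$y_i\le y(C).\tag{5}$$

The "premiere cuts" of [12], in which $C$ consists of the immediate suppliers of one input or the immediate consumers of one output, are flow clauses. They need not imply all the others. If two outputs in ratio 1:1 feed a unit that needs them in ratio 1:2, neither unit can run, yet installing both violates no premiere cut. Theorem 1 of [12] therefore needs a hypothesis on the proportions. We do not use it.

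**Valid proofs.** A *disjunction* is a finite list of convex sets $T_k\subseteq\mathbb R^p$, its *terms*, that cover $\{0,1\}^p$. A *disjunctive cut* for a polytope $R$ is a rational inequality that holds on each set $\{(x,y)\in R: y\in T_k\}$. It is a *split cut* if the terms are $\pi y\le\pi_0$ and $\pi y\ge\pi_0+1$, with $\pi,\pi_0$ integral. It is a *lift-and-project cut* if they are $y_j\le0$ and $y_j\ge1$.

A *valid proof* of $f\le\gamma$ starts with $P$ and adds disjunctive cuts, one at a time, until $f\le\gamma$ holds on the resulting polytope. It removes no feasible point.

**Search trees.** A *search tree* branches on single variables. At a node $v$ the variables in $J_0(v)$ are fixed to 0 and those in $J_1(v)$ to 1. Let $P_v$ be the corresponding face of $P$. The tree *proves* $f\le\gamma$ if each leaf $v$ is of one of three kinds.

* *Ordinary:* after a sequence of zero or more split cuts is applied to $P_v$, the bound $f\le\gamma$ holds.
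* *Symbolic:* $(i,J_0(v))$ is a flow clause for some $i\in J_1(v)$.
* *Linear:* $f\le\gamma$ holds on $P_v$ once the inequalities (5) of all flow clauses are added.

A split cut generated at an interior node remains a split cut further down, so we count it once at each leaf that uses it. A variable fixed by logical inference is recorded as a branching, one child of which is a leaf. By Lemma 1 below, these definitions cover all four strategies tested in [12], with $\gamma$ the optimal value.

## 4 Characterizing Flow Clauses

We first check that flow clauses capture the symbolic use of logic cuts.

**Lemma 1.** *Every flow clause is a logic cut. If no 0-1 vector satisfying all flow clauses agrees with the fixings at $v$, then $v$ is a symbolic leaf.*

*If $B=0$, every logic cut of the form (4) is a flow clause. Moreover, if $B=0$ and the fixings at $v$ contradict any collection of logic cuts, then $v$ is a symbolic leaf or $P_v$ is empty.*

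*Proof.* For $(x,y)\in P$, let $s(x)$ be the 0-1 vector indicating the positive flows $Z_i$. It satisfies every flow clause. If $(x,y)$ is feasible, then so is $(x,s(x))$, and $s(x)\le y$. Hence flow clauses are logic cuts.

If $B=0$, then $(x,s(x))$ is feasible for every $(x,y)\in P$. When $d>0$, the vector $s(x)$ is the unique best choice for $x$. Every logic cut therefore admits every $s(x)$, and so a logic cut (4) is a flow clause.

Now suppose $v$ is not a symbolic leaf. For each $i\in J_1(v)$ there is a point of $P$ with $Z(J_0(v))=0$ and $Z_i>0$. Average these points, together with a point of $P_v$ if there is one. The vector $s(x)$ of the average agrees with the fixings. It satisfies all flow clauses, and all logic cuts if $B=0$. If there is nothing to average, then $P_v$ and $J_1(v)$ are empty, and the zero vector agrees with the fixings and satisfies all flow clauses. ∎

Next we consider flow clauses as inequalities. For a real vector $y\ge0$ define

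$$\hat y_i=\min\{y(C):(i,C)\text{ is a flow clause}\}.$$

**Lemma 2.** *We have $0\le\hat y\le y$, and $\hat y$ satisfies (5) for every flow clause.*

*Proof.* Since $(i,\{i\})$ is a flow clause, $\hat y\le y$. Given a flow clause $(i,C)$, let $C_j$ attain $\hat y_j$ for each $j\in C$. Then $(i,\bigcup_j C_j)$ is a flow clause. Hence $\hat y_i\le y(\bigcup_jC_j)\le\hat y(C)$. ∎

This already settles our question at the root. Each flow clause has a valid counterpart,

$$Z_i\le y(C),\tag{6}$$

which resembles the dicut inequalities of fixed charge network flow [17].

**Theorem 1.** *Each inequality (6) is a split cut for $P$. Adding all the inequalities (5) to $P$ gives the same bound as adding all the inequalities (6), for every $c$ and every $d\ge0$.*

*Proof.* If $y(C)\le0$, then $Z(C)=0$ and so $Z_i=0$. If $y(C)\ge1$, then (6) holds because $Z_i\le1$. Thus (6) is a split cut. It follows from (5), since $Z_i\le y_i$.

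Conversely, if $(x,y)\in P$ satisfies every inequality (6), then $Z\le\hat y\le y$. So $(x,\hat y)$ lies in $P$, satisfies every inequality (5), and has at least the same objective value. ∎

The same argument applies at a leaf. It is important that the following lemma does not require $y_j=0$ for $j\in J_0$.

**Lemma 3.** *Let $v$ be a linear leaf with fixings $J_0,J_1$. Then $f\le\gamma$ at every point of $P$ that satisfies $Z(J_0)=0$ and*

$$Z_i\le y(C\setminus J_0)\quad\text{for all flow clauses }(i,C),\tag{7}$$

$$1\le y(C\setminus J_0)\quad\text{for all flow clauses }(i,C)\text{ with }i\in J_1.\tag{8}$$

*Some $2p+1$ or fewer of the inequalities (7) and (8) suffice for this conclusion.*

*Proof.* Take such a point $(x,y)$. Replace the coordinates of $y$ in $J_0$ by zero, and apply the operation of Lemma 2 to the result, obtaining $y'$. Then $y'\le y$, the vector $y'$ vanishes on $J_0$, and it satisfies every inequality (5). By (7) we have $Z\le y'$, and by (8) we have $y'_i=1$ on $J_1$. So $(x,y')\in P_v$ and $f(x,y)\le f(x,y')\le\gamma$.

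By Farkas' lemma, the bound follows from a nonnegative combination of the constraints. The inequalities (7) and (8) lie in the $(2p+1)$-dimensional space of affine functions of $(Z,y)$. Carathéodory's theorem gives the last claim. ∎

## 5 Valid Substitutes for Logic Cuts

We need two standard tools. The first tightens coefficients.

**Lemma 4.** *Let $R\subseteq P$ be a polytope on which the affine functions $\phi,\psi$ satisfy $\phi\le1$ and $\psi\ge0$. If $\phi\le\psi+K\,y(D)$ on $R$ for some $K\ge0$, then $\phi\le\psi+y(D)$ can be derived with $|D|$ lift-and-project cuts.*

*Proof.* Change the coefficients from $K$ to 1 one at a time. When $y_j=0$, changing the coefficient of $y_j$ has no effect. When $y_j=1$, the new right side is at least 1. ∎

The second lets us extend a cut from a face to the whole polytope, as in [5, 9].

**Lemma 5.** *Let $G_1\le0,\dots,G_m\le0$ be a rational linear system that includes bounds on all variables, and let $T$ be a rational polyhedron. Suppose the rational affine function $G$ is nonpositive at every solution in $T$. Then there is an integer $\Delta\ge1$, of length polynomial in these data, with the following property. If $z\in T$, $\theta\ge0$, and $G_k(z)\le\theta$ for all $k$, then $G(z)\le\Delta\theta$.*

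*Proof.* By Farkas' lemma, $G\le\sum_k\mu_kG_k$ on $T$ for some multipliers $\mu\ge0$ of polynomial length. Because the variables are bounded, this holds even if there is no solution in $T$. Take $\Delta\ge\sum_k\mu_k$. ∎

We can now prove the main result.

**Theorem 2.** *Suppose a search tree proves $f\le\gamma$ for (3), with $\gamma$ rational. Let it have $L$ leaves, of which $L'$ are linear, and let its ordinary leaves use $N$ split cuts in all.*

*(a) If $L'=0$, there is a valid proof of $f\le\gamma$ with at most $L-1$ lift-and-project cuts and $N$ split cuts.*

*(b) In general there is a valid proof that uses, in addition, at most $p(2p+1)$ lift-and-project cuts and one disjunctive cut for each linear leaf. The disjunctive cut has at most $2p+2$ polyhedral terms.*

*(c) For every rational $\varepsilon>0$, the polytope $P\cap\{f\ge\gamma+\varepsilon\}$ can be made empty by at most $L-1+p(2p+1)L'$ lift-and-project cuts and $N$ split cuts.*

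*If the $N$ split cuts of the tree are lift-and-project cuts, so are their replacements. All the cuts have length polynomial in that of the problem, the tree, $\gamma$ and $\varepsilon$.*

*Proof.* Put $h=f-\gamma$. For each node $v$ define

$$\lambda_v=Z(J_0(v))+\sum_{i\in J_1(v)}(1-y_i).\tag{9}$$

This function is nonnegative on $P$. Note that it measures the 0-branches by flows and the 1-branches by 0-1 variables.

Call $v$ *settled* once the current polytope satisfies $h\le K\lambda_v$. Here $K$ is a running constant, which we may increase at any time. Since $\lambda_v=0$ at the root, it suffices to settle the root. We settle the nodes depth first, taking the 0-child first, then the 1-child, then the parent.

Two inequalities will be used repeatedly. Choose an integer $H\ge1$, of polynomial length, such that every positive flow $Z_j$ at a vertex of $P$ is at least $1/H$. For a flow clause $(i,C)$, the inequality $Z_i\le H\,Z(C)$ holds at the vertices and hence on $P$. With $D=C\setminus J_0(v)$, this gives

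$$Z_i\le H\bigl(\lambda_v+y(D)\bigr)\quad\text{on }P.\tag{10}$$

We start with $K=H$.

Next, suppose it is the turn of $v$, and let $i\in J_1(v)$. Let $u$ be the 0-child of the ancestor of $v$ that branched on $y_i$. Then $u$ is already settled, and $\lambda_u\le\lambda_v+Z_i$ on $P$. So the current polytope satisfies

$$h\le K(\lambda_v+Z_i)\quad\text{for every }i\in J_1(v).\tag{11}$$

*Branching nodes.* If $v$ branches on $y_j$, its children give $h\le K(\lambda_v+Z_j)$ and $h\le K(\lambda_v+1-y_j)$. The first reduces to $h\le K\lambda_v$ when $y_j=0$, and the second does so when $y_j=1$. One lift-and-project cut settles $v$. There are $L-1$ such nodes.

*Symbolic leaves.* Here $(i,J_0(v))$ is a flow clause with $i\in J_1(v)$. Then (10) holds with $D$ empty, and (11) gives $h\le K(1+H)\lambda_v$. No cut is needed.

*Ordinary leaves.* Let $\rho$ be the linear map that sets $y_j=0$ for all $j\in J_0(v)$. Every row $G\le0$ of $P_v$ satisfies $G(\rho z)\le\lambda_v(z)$ for $z\in P$. Indeed, the rows $Ax+By\le a$ are preserved because $B\ge0$. The only rows that $\rho z$ can violate are $Z_j\le y_j$ for $j\in J_0(v)$ and $y_i\ge1$ for $i\in J_1(v)$, and these violations are terms of (9).

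Now take the leaf's cuts $G\le0$ in order. Suppose all earlier rows and cuts hold at $\rho z$ with violation at most $K\lambda_v(z)$, for every $z$ in the current polytope. Apply Lemma 5 at the point $\rho z$ to each side of the split that produced $G$. It shows that

$$G(\rho z)\le\Delta K\lambda_v(z)$$

is a split cut for the current polytope. Its split is the original one with the coordinates in $J_0(v)$ deleted. If no coordinates remain, the inequality already holds. We add the cut and replace $K$ by $\Delta K$.

After the last cut, Lemma 5 gives $h(\rho z)\le\Delta K\lambda_v(z)$. Since $h(z)\le h(\rho z)$, the leaf is settled. This proves the count in (a).

*Linear leaves.* Choose at most $2p+1$ inequalities as in Lemma 3. For each chosen inequality $Z_i\le y(D)$ of type (7), use (10) and Lemma 4 to derive

$$Z_i\le H\lambda_v+y(D).$$

This takes at most $p$ lift-and-project cuts.

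Let the chosen inequalities of type (8) be $1\le y(D_k)$ for $k=1,\dots,m$. Consider the disjunction

$$y(D_1)\le0\quad\text{or}\ \cdots\ \text{or}\quad y(D_m)\le0\quad\text{or}\quad\bigl[\,y(D_k)\ge1\text{ for all }k\,\bigr].$$

On each of the first $m$ terms, (10) and (11) give $h\le K(1+H)\lambda_v$. On the last term the chosen inequalities (8) hold. The chosen inequalities (7) and the row $Z(J_0(v))\le0$ are violated by at most $K\lambda_v$. Lemmas 3 and 5 then give $h\le\Delta K\lambda_v$. One disjunctive cut therefore settles $v$, which proves the count in (b).

For (c), the current polytope also satisfies $h\ge\varepsilon$. Now (10) and (11) give

$$1\le\varepsilon^{-1}K(1+H)\lambda_v+\varepsilon^{-1}KH\,y(D_k).$$

By Lemma 4, at most $p$ lift-and-project cuts reduce the coefficient of $y(D_k)$ to 1. After we increase $K$, every chosen inequality is violated by at most $K\lambda_v$. Lemmas 3 and 5 then settle $v$ without the disjunctive cut. At the root we obtain $\varepsilon\le h\le0$.

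Finally, $K$ is increased polynomially many times. Each increase multiplies it by an integer of polynomial length that does not depend on $K$. All other coefficients come from the problem and the tree. ∎

For a processing network, Lemma 1 and part (a) thus eliminate the symbolic use of all logic cuts, even within a branch-and-cut search that generates split cuts at every node.

## 6 Limits of Substitution

We now examine three ways in which one might hope to strengthen Theorem 2.

The first is to use only split cuts in part (b). This fails, for a reason akin to the example of infinite split rank in [7]. Take $n\ge2$ pairs of sources $a_j,b_j$ with charge 1. Reactor $g_j$ is fed by either member of pair $j$. Unit 0 has $n$ inputs, and input $j$ is supplied by all the sources and by $g_j$. The model is

$$
\begin{aligned}
\max\quad & f=nZ_0-\textstyle\sum_k(y_{a_k}+y_{b_k})\\
\text{s.t.}\quad & Z_{g_j}\le Z_{a_j}+Z_{b_j},\qquad nZ_0\le Z_{g_j}+\textstyle\sum_k(Z_{a_k}+Z_{b_k})\quad\text{for all }j,\\
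&0\le Z\le y,\qquad y\text{ binary}.
\end{aligned}\tag{12}
$$

**Theorem 3.** *For (12), a tree with $n+1$ leaves that uses premiere cuts as inequalities proves $f\le0$. Every valid proof of $f\le0$ by split cuts has at least $2^{n-1}$ cuts.*

*Proof.* Branch on $y_{g_1}$, then in the 1-branch on $y_{g_2}$, and so on. If some $y_{g_j}=0$, the relaxation gives $f\le0$. If all equal 1, the cuts $y_{g_j}\le y_{a_j}+y_{b_j}$ force charges of at least $n$, and again $f\le0$.

For the lower bound let $\Pi=\{u\in[0,1]^{2n}:\sum_ku_k\le n\}$, a polytope with 0-1 vertices. Let $E$ be its facet $\sum_ku_k=n$. For $u\in\Pi$ and $t\ge0$, define a point $z(u,t)$ as follows. Put $y=Z=u$ on the sources, $Z_{g_j}=t$ for all $j$, and $nZ_0=\sum_ku_k+t$. Set all other 0-1 variables to 1. Then $f=t$.

The point $z(u,0)$ is feasible when $u$ is a vertex, so it satisfies every valid cut for all $u\in\Pi$. On the points $z(u,t)$, each cut therefore reads $\alpha t\le\ell(u)$, where $\ell$ is affine and nonnegative on $\Pi$.

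Make a list of faces of $\Pi$. Begin with $E$ and the $n$ faces $u_{a_j}=u_{b_j}=0$. For each cut with $\alpha>0$, append the face $\ell(u)=0$. At every stage, $u$ lies in no listed face exactly when $z(u,t)$ is in the current polytope for some $t>0$, and in that case it is there for all small $t>0$.

At the end the listed faces cover $\Pi$. A convex set covered by faces lies in one of them, namely any that contains a relative interior point. So $\Pi$ itself is listed.

Suppose a split cut appends the face $F$. Any $u\in F$ for which $z(u,0)$ lies on one side of the split belongs to an earlier face, for otherwise some $z(u,t)$ with $t>0$ would satisfy the cut. The points of $F$ on a given side form a convex set. Hence *two earlier faces together contain all the vertices of $F$.*

Let $V$ contain one source from each pair, and let $\chi_V$ be its incidence vector. Let $F$ be the first listed face that contains $\chi_V$ and is not contained in $E$. It is not one of the initial faces. Since $F\not\subseteq E$, it has the form

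$$F=\{u\in\Pi: u=1\text{ on }S,\ u=0\text{ on }S'\},$$

with $S\subseteq V$ and $|S|\le n-1$.

Suppose $|S|\le n-2$. Of the two earlier faces, one contains $\chi_V$ and so lies in $E$. The other must then contain $\chi_S$ and every $\chi_{S\cup\{k\}}$ with $k\notin S\cup S'$, since these vertices of $F$ lie outside $E$. They affinely span $F$. That earlier face thus contains $F$, contrary to the choice of $F$.

So $|S|=n-1$, and $F$ serves at most two of the $2^n$ choices of $V$. ∎

Combining Theorems 2(a) and 3 gives a worst-case answer to the comparison made experimentally in [12].

**Corollary 1.** *Every search tree that proves $f\le0$ for (12) with only ordinary and symbolic leaves has $L+N>2^{n-1}$. Premiere cuts used as inequalities can thus be exponentially stronger than all logic cuts used symbolically, even when the latter are assisted by split cuts.*

The second hope is to use substitutes that involve only the 0-1 variables, as no-good cuts [1] and combinatorial Benders cuts [6] do. We return to (1) and use a midpoint argument of the kind found in [10].

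**Theorem 4.** *Add the cutoff $f\ge1$ to the relaxation of (1). Any sequence of disjunctive cuts in the variables $y$ alone that ends with $0\ge1$ has at least $2^{n-1}$ terms in total.*

*Proof.* Consider the $2^n$ vectors $y$ that install one source from each pair and all the uncharged units. Assign each to the first cut it violates and to a term of that cut containing it.

Suppose two vectors assigned to the same term differ in at least two pairs, and let $\bar y$ be their midpoint. Put $Z=\bar y$ on the sources and $Z_0=1$. Put $Z_{g_j}=1/2$ for two of those pairs and $Z_{g_j}=0$ for the rest. This is a point of the relaxation with $f=1$. It satisfies the earlier cuts, lies in the term, and violates the cut, which is impossible.

So vectors assigned to the same term differ in only one pair, and each term receives at most two. ∎

A branch-and-bound tree, with arbitrary split disjunctions, is a single cut of this kind with one term per leaf. The substitutes therefore cannot be supplied by branching alone.

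The third hope is to drop the fixed-charge structure. Let $i,j$ range over $r$ vertices and $\ell$ over $k-1$ colors, where $k=\lfloor\frac18(r/\log_2 r)^{2/3}\rfloor$ and $r$ is large. Consider the following system in 0-1 variables $u_{i\ell},v_i,e_{ij}$, with $i\ne j$:

$$u_{i\ell}+u_{j\ell}\le2-e_{ij},\qquad \sum_\ell u_{i\ell}\ge1,\qquad v_i+v_j\le1+e_{ij},\qquad \sum_iv_i\ge t.\tag{13}$$

For $t=k$ it describes a $(k-1)$-colored graph with a $k$-clique, and so has no solution. Gläser and Pfetsch [11, Theorem 5] show that every branch-and-bound tree proving this, with arbitrary split disjunctions, has $2^{r^{\Omega(1)}}$ leaves.

We maximize a continuous variable $t\ge0$ subject to (13) and the following rows in new 0-1 variables $w_{i\ell},s_\ell$:

$$w_{i\ell}\ge u_{i\ell}+v_i-1,\qquad \sum_\ell w_{i\ell}\ge v_i,\qquad \sum_iw_{i\ell}\le1+rs_\ell.\tag{14}$$

Logic cuts will complete the definitions of the new variables, much as blocked clauses do in [16]. The use of products to reduce (13) to counting is familiar from [2].

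**Theorem 5.** *For this problem, branching on single variables, with symbolic use of logic cuts of the form (4), proves $t\le k-1$ with $O(r^3)$ leaves. Every branch-and-cut proof that uses only split disjunctions and split cuts has size $2^{r^{\Omega(1)}}$, even with the cutoff $t\ge k$.*

*Proof.* In any feasible solution, reset $w_{i\ell}$ to $u_{i\ell}v_i$. Then set $s_\ell=1$ exactly when $\sum_iw_{i\ell}\ge2$. This raises no variable and preserves feasibility. So the following rules are together a logic cut:

$$w_{i\ell}\Rightarrow u_{i\ell},\qquad w_{i\ell}\Rightarrow v_i,\qquad s_\ell\Rightarrow\bigvee_{j\ne i}w_{j\ell}.$$

Branch on $s_1,s_2,\dots$ until one equals 1. If none does, (14) gives $t\le k-1$. If $s_\ell=1$, branch on $w_{1\ell},w_{2\ell},\dots$ until two equal 1, say $w_{i\ell}$ and $w_{j\ell}$. If no two do, the third rule is violated. Otherwise the first two rules fix $u_{i\ell}=u_{j\ell}=v_i=v_j=1$, and the relaxation is infeasible. There are $O(kr^2)$ leaves.

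For the lower bound, substitute $t=k$ and $w=s=1$ throughout a branch-and-cut proof. The rows (14) become redundant, and we obtain a refutation of (13), in which every variable is integral.

Write each split cut as $\alpha z\ge\beta$ with $\alpha$ integral. Replace it by a branching into $\alpha z\ge\lceil\beta\rceil$ and $\alpha z\le\lceil\beta\rceil-1$. In the second child, branch on the split that produced the cut; both resulting nodes are infeasible. This adds two leaves per cut, so the bound of [11] applies. ∎

The contrast with Theorem 2 has a geometric cause. In (3), a unit is unnecessary exactly on the face $Z_i=0$, and a bound on a face extends to a valid inequality. In (14), the variable $s_\ell$ is unnecessary below a threshold that passes through the interior of the relaxation.

## 7 Future Research

Theorem 2 concerns the length of proofs, not the speed of solvers. The constant $K$ has polynomial length but may be numerically very large. It was 1 in (2), and it would be useful to know for which networks it can be kept small.

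The theorem also does not cover a leaf that combines logic inequalities with other cuts, or a tree that branches on general disjunctions. We have not determined which restricted combinations can still be converted.

Finally, the proof uses little about fixed charges beyond the fact that a unit becomes removable on a face. Other dominance rules with this property may have valid substitutes as well.
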